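\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Broadcast Stabilization of Bearing-Only Agents\\ in Deviated Cyclic Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

\begin{abstract}
We study $n$ planar agents in cyclic pursuit that sense only the bearing to their targets (``bugs''). Each moves with unit speed at a fixed angle $\theta$ from its line of sight, and some of them, the leaders, add a constant broadcast velocity $U_c$. Without the broadcast, the group gathers from all initial positions exactly when $|\theta|<\pi/n$. In the linear version of the model a broadcast cannot move this threshold. We show that for bugs it does.

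Suppose that $0<|U_c|\le U_{\max}<2$ and that both leaders and followers are present. Let $\ell$ be the length of the shortest maximal block of consecutive agents of one kind. Then every Filippov solution gathers in finite time whenever $|\theta|\le\kappa|U_c|/\ell$, where $\kappa>0$ depends on $U_{\max}$ only, and not on $n$. Conversely, if $C_0(|U_c|+1/n)\le|\theta|\le\pi/3$, with $C_0$ an absolute constant, then every set of leaders admits a collision-free solution that expands forever. Hence the critical angle is of order $|U_c|+1/n$ for a single leader and, with high probability, for independent random leaders of fixed density. Under the conditions of the gathering theorem, the linear law with a unit speed limit keeps the group bounded, also at angles where the law without the limit is unstable.
\end{abstract}

\section{Introduction}

In cyclic pursuit, $n\ge2$ agents are numbered around a ring and agent $i$ reacts only to agent $i+1$, its \emph{target}. Agent indices are taken modulo $n$. We identify the plane with $\mathbb C$, write $j$ for the imaginary unit, and denote the position of agent $i$ by $p_i(t)$.

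Segall and Bruckstein \cite{SB2} analyzed the linear rule
\begin{equation}\label{linear}
\dot p_i=R(\theta)(p_{i+1}-p_i)+b_iU_c,\qquad R(\theta)=e^{-j\theta}.
\end{equation}
Here $\theta\in[-\pi,\pi]$ is the deviation angle and $U_c$ is a velocity broadcast by a controller. An agent that detects the broadcast is a \emph{leader} and has $b_i=1$. The others are \emph{followers} and have $b_i=0$. Since (\ref{linear}) is linear, the broadcast has no influence on its stability, which is lost when $|\theta|$ exceeds $\pi/n$. Any fixed angular bias, however small, therefore disperses a sufficiently large ring.

The report \cite{SB2} closes by proposing the same problem, with a random set of leaders, for agents that sense bearings only:
\begin{equation}\label{bugs}
\dot p_i=R(\theta)\frac{p_{i+1}-p_i}{|p_{i+1}-p_i|}+b_iU_c .
\end{equation}
We determine, up to constant factors, the critical angle for gathering in that problem. A signal heard by only part of the group pulls leaders away from followers, so one might expect it to hinder gathering. In fact it holds the ring together: \textbf{a single leader, hearing a constant signal of any magnitude strictly between $0$ and $2$, gives the ring a tolerance to deviation that does not vanish as $n\to\infty$.}

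\subsection{Literature survey}

Pavone and Frazzoli \cite{PF} found the critical angle $\pi/n$ of autonomous deviated linear pursuit. Segall and Bruckstein \cite{SB2} described the formations produced by a broadcast up to this angle, and set the larger angles aside as unstable. Their broadcast paradigm is surveyed in \cite{SB3}.

For bugs without deviation or broadcast, gathering in finite time was proved by Bruckstein, Cohen and Efrat \cite{BCE} and by Richardson \cite{Ri}. See also Gekhtman \cite{Ge}. The usual Lyapunov function is the perimeter of the pursuit polygon. The work closest to ours is \cite{SB1}. It shows that undeviated bugs ($\theta=0$) that merge on contact still gather if the broadcast is weak enough. There the broadcast is a perturbation that the pursuit has to overcome.

Galloway, Justh and Krishnaprasad \cite{GJK} studied constant bearing cyclic pursuit, whose reduced dynamics include (\ref{bugs}) with $U_c=0$. They characterized its relative equilibria and shape-preserving spirals. Galloway and Dey \cite{GD} extended this to cycles with branches. Such spirals are the starting point of our construction of expanding solutions.

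Loss of stability with growing size is familiar in linear networks, see Tegling, Bamieh and Sandberg \cite{TBS}. So is the idea that differences between agents can help. Barooah, Mehta and Hespanha \cite{BMH} improve the stability margin of a platoon by mistuning its gains, and Molnar et al.\ \cite{Mo} examine the stabilization of a chain or ring of cars by one automated vehicle. The mechanism found here is different. It is nonlinear, and it rests on the fact that leaders and followers have different sets of attainable velocities. We are not aware of an earlier global gathering result for (\ref{bugs}) with $|\theta|>\pi/n$.

\subsection{An overview of the new results}

\subsubsection{Group dynamics with broadcast control}

We take $U_c$ and $B=(b_1,\dots,b_n)$ to be constant in time, which corresponds to one time interval in \cite{SB2}. Put
\[
e_i=p_{i+1}-p_i,\qquad r_i=|e_i|,\qquad L=\sum_i r_i .
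\]
Edge $i$ is \emph{open} if $r_i>0$ and \emph{closed} otherwise. Rule (\ref{bugs}) is undefined on closed edges, and we complete it in the standard way \cite{Fi}. A \emph{solution} is a Lipschitz function $p:[0,\infty)\to\mathbb C^n$ such that, for almost every $t$,
\begin{equation}\label{model}
\dot p_i=e^{-j\theta}u_i+b_iU_c,\qquad
\begin{cases}u_i=e_i/r_i&\text{if } r_i>0,\\ |u_i|\le1&\text{if } r_i=0.\end{cases}
\end{equation}
Solutions exist from every initial state, need not be unique, and include all Filippov solutions of (\ref{bugs}). Agents that meet keep their own values of $b_i$ and may separate again. The merging convention of \cite{SB1} is treated in section \ref{related}.

\begin{defn}
The system \emph{gathers} if there is $T<\infty$ such that every solution has $L(t)=0$ for all $t\ge T L(0)$. The \emph{critical angle} $\theta_c=\theta_c(B,U_c)$ is the largest $\vartheta\in[0,\pi]$ such that the system gathers for all $|\theta|<\vartheta$.
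\end{defn}

Call $B$ \emph{non-constant} if there is at least one leader and at least one follower. The ring then splits into \emph{runs}, the maximal blocks of consecutive agents with equal $b_i$. Let $\ell(B)$ be the length of the \emph{shortest} run. Thus $\ell(B)\le n_l$, the number of leaders, and $\ell(B)=1$ as soon as the pattern $010$ or $101$ occurs anywhere on the ring.

\subsubsection{The resulting emergent behavior}

The point of comparison is the following simple fact.

\begin{prop}\label{base}
If $|U_c|<2$ and $|\theta|<\pi/n$, the system gathers. If $U_c=0$, or if all $b_i$ are equal, it gathers if and only if $|\theta|<\pi/n$.
\end{prop}

Our main result removes $n$ from this condition.

\begin{theorem}\label{main}
For every $U_{\max}<2$ there is $\kappa\in(0,1]$ with the following property. Let $n\ge2$, let $B$ be non-constant and let $0<|U_c|\le U_{\max}$. Then the system gathers whenever
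\[
\boxed{\,|\theta|\le \kappa\,|U_c|/\ell(B)\,}
\]
If $|U_c|>1+|\theta|$, the condition $|\theta|\le\kappa|U_c|$ suffices, whatever the value of $\ell(B)$.
\end{theorem}

The linear dependence on $|U_c|$ cannot be improved, for any set of leaders.

\begin{theorem}\label{escape}
There is an absolute constant $C_0$ such that, for all $n$, $B$, $U_c$ and $\theta$ with
\[
\boxed{\,C_0\left(|U_c|+1/n\right)\le|\theta|\le\pi/3\,}
\]
some solution satisfies $r_i(t)\ge\theta^2(1+t)/C_0$ for all $i$ and all $t\ge0$.
\end{theorem}

\begin{corollary}\label{order}
Let $0<|U_c|\le U_{\max}<2$. If $B$ is non-constant and $\ell(B)=1$, then
\[
\boxed{\,\max\{\pi/n,\ \kappa|U_c|\}\ \le\ \theta_c\ \le\ 3C_0\left(|U_c|+1/n\right)}
\]
This covers the case of a single leader. If the agents detect the broadcast independently, each with probability $\lambda$, the bounds hold with probability at least $1-(1-\lambda+\lambda^2)^{\lfloor n/3\rfloor}$.
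\end{corollary}

\begin{proof}
The lower bound combines Proposition \ref{base} and Theorem \ref{main}. The upper bound follows from Theorem \ref{escape} if $C_0(|U_c|+1/n)\le\pi/3$, and from $\theta_c\le\pi$ otherwise. Finally, $\lfloor n/3\rfloor$ disjoint triples of consecutive agents are independent, and each reads $010$ or $101$ with probability $\lambda(1-\lambda)$.
\end{proof}

\begin{remark}
The range of angles in Theorem \ref{main} is uniform in $n$, but the gathering time $T$ may depend on all the parameters, including $n$. An upper bound on $|U_c|$ is needed: for $|U_c|\ge2$, the lead of a leader over a follower in the direction of $U_c$ can never decrease.
\end{remark}

These results are derived in section \ref{derive}. Section \ref{related} applies them to the linear law with a speed limit and to merging bugs.

\subsection{Preliminaries -- solutions and velocity discs}\label{prelim}

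A reflection of the plane changes the sign of $\theta$, so we assume $\theta\ge0$ from now on. We write $\ip{z}{z'}=\Re(\bar z z')$.

Translations, time shifts and the scalings $p(t)\mapsto p(\lambda t)/\lambda$ map solutions to solutions. Any sequence of solutions with bounded initial states has a subsequence converging locally uniformly to a solution. Indeed, the positions are uniformly Lipschitz, and a weak-$*$ limit of the $u_i$ has modulus at most $1$ and equals $e_i/r_i$ wherever the limiting edge is open.

Call a solution \emph{eternal} if $L(t)>0$ for all $t\ge0$. The next lemma is a standard argument for homogeneous differential inclusions, cf.\ \cite{Le}.

\begin{lem}\label{compact}
If there is no eternal solution, the system gathers.
\end{lem}

\begin{proof}
There is $T_0$ such that every solution with $L(0)=1$ reaches $L=1/2$ by time $T_0$, since otherwise a limit of solutions would be eternal. By scaling and iteration, every solution has a zero of $L$ in $[t,t+2T_0L(t)]$, for each $t$. If $L(t_0)=0$ and $L>0$ on $(t_0,t_1]$, this gives a contradiction as $t\downarrow t_0$. So $L$ stays zero once it vanishes.
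\end{proof}

Let $c=|U_c|/2$, choose the axes so that $U_c=2ce^{-j\theta}$, and put
\[
\sigma_i=2b_i-1,\qquad w_i=u_i+\sigma_ic,\qquad d_i=w_{i+1}-w_i .
\]
Then $\dot p_i=e^{-j\theta}(w_i+c)$. We call $w_i$ the velocity of agent $i$. We have
\begin{equation}\label{edge}
\dot e_i=e^{-j\theta}d_i .
\end{equation}
The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence \emph{$d_i=0$ at almost every time at which edge $i$ is closed}. Statements about velocities and time derivatives are meant almost everywhere.

All our Lyapunov functions are sums of weighted lengths. Let $g$ be a smooth real function of $u=e^{j\alpha}$, and write $g'=dg/d\alpha$. The weighted length $r_ig(u_i)$, taken as $0$ on a closed edge, is Lipschitz in $t$. Its derivative is zero when the edge is closed, and otherwise
\begin{equation}\label{weight}
\frac{d}{dt}\,r_ig(u_i)=\ip{e^{j\theta}(g+jg')(u_i)\,u_i}{d_i}.
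\end{equation}
For $g=1+a\cos\alpha$ with $a$ real, $(g+jg')u=u+a$.

\begin{lem}\label{closure}
If $c<1$ and $L>0$, then $\sum_i|d_i|\ge1-c$.
\end{lem}

\begin{proof}
Since $\sum e_i=0$,
\[
(1-c)L\le\sum_i\ip{w_i}{e_i}=\sum_i\ip{w_i-w_1}{e_i}\le L\sum_i|d_i|.\qedhere
\]
\end{proof}

For $\sigma=\pm1$ let $D_\sigma$ be the closed unit disc centered at $\sigma c$. Then $w_i\in D_{\sigma_i}$, and $w_i\in\partial D_{\sigma_i}$ when edge $i$ is open. For $0<c<1$, the velocities available to both kinds of agent form the \emph{lens}
\[
K=D_{+1}\cap D_{-1},
\]
with \emph{corners} $\pm j\sqrt{1-c^2}$. We put $\delta_i=\dist(w_i,K)$.

\begin{lem}\label{geom}
Let $0<c\le U_{\max}/2<1$. With $C$ depending only on $U_{\max}$:
\begin{itemize}
\item[(a)] If $w\in\partial D_\sigma$, then $\dist(w,\partial D_{-\sigma})\ge c\,|\Re w|$, and $w$ is within $C|\Re w|$ of a corner. Moreover, $w\notin D_{-\sigma}$ if $\sigma\Re w>0$.
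\item[(b)] If $w\in D_\sigma$, then $\dist(w,K)\le C\dist(w,D_{-\sigma})$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Write $w=x+jy$. The claims follow from $|w+\sigma c|\le3$ and the identities
\[
|w+\sigma c|^2-1=4\sigma cx,\qquad y^2-(1-c^2)=x(2\sigma c-x).
\]
(b) Both discs contain the disc of radius $1-c$ about $0$. By convexity, $w/(1+\lambda)$ lies in both of them for $\lambda=\dist(w,D_{-\sigma})/(1-c)$. This point is within $2\lambda$ of $w$.
\end{proof}

\section{Derivation of the emergent behavior}\label{derive}

\subsection{Zero input dynamics and small angles}

\begin{proof}[Proof of Proposition \ref{base}]
The argument is of the diagonal stability type used for cyclic systems by Arcak and Sontag \cite{AS}. Let $F=\sum_i(r_i+\sigma_ic\Re e_i)\ge0$ and expand $w_i=\sum_{k=0}^{n-1}\hat w_ke^{2\pi jki/n}$. By (\ref{weight}),
\[
\dot F=\sum_i\ip{e^{j\theta}w_i}{d_i}
=-2n\sum_{k=1}^{n-1}|\hat w_k|^2\sin\frac{\pi k}{n}\,\sin\Big(\frac{\pi k}{n}-\theta\Big).
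\]
For $\theta<\pi/n$ this is at most a fixed negative multiple of $\sum|d_i|^2$. By Lemma \ref{closure} no solution is eternal, and Lemma \ref{compact} applies.

If all $b_i$ are equal, the broadcast does not affect the edges, so we may take $U_c=0$. A counterclockwise regular polygon then stays regular, with $\dot r_i=2\sin(\pi/n)\sin(\theta-\pi/n)$. It does not shrink when $\theta\ge\pi/n$.
\end{proof}

\subsection{Input induced gathering}\label{gather}

Throughout this subsection,
\[
0<c\le U_{\max}/2<1,\qquad 0\le\theta\le2\kappa c .
\]
The letter $C$ and the symbol $O(\cdot)$ denote bounds that depend only on $U_{\max}$. The constant $\kappa$ is chosen last, small enough for the finitely many requirements below. Edge $i$ is called \emph{pure} if $b_i=b_{i+1}$ and \emph{mixed} otherwise.

A bounded function $f\ge0$ of time is \emph{negligible} if $t^{-1}\int_0^tf\to0$ as $t\to\infty$. This holds for $f$ if and only if it holds for $f^2$. We shall often use the following consequence: if $G\ge0$ is Lipschitz and $\dot G\le-\frac18f^2+f_1$ with $f_1$ negligible, then $f$ is negligible.

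The proof of Theorem \ref{main} has three parts.
\begin{itemize}
\item In an eternal solution, no agent keeps its velocity near the lens.
\item An eternal solution needs lasting activity on some pure edge.
\item A short run confines the second agent behind it to the vicinity of the lens, unless that agent captures its target. Such captures are permanent, so the pure edges are eliminated one at a time.
\end{itemize}
Errors are always absorbed locally, which is why $n$ does not enter the condition on $\theta$.

\subsubsection{No agent stays near the lens}

A deviated bug approaches a fixed point along a logarithmic spiral, and the length suited to this motion is $re^{-\alpha\tan\theta}$. It is not single valued, so we use it on an arc only. Fix smooth real functions $\psi_\sigma$ on the unit circle with $\psi_\sigma'=1$ on the arc $\{\sigma\Re u\le\frac12\}$, and put
\[
g_\sigma=\exp(-\psi_\sigma\tan\theta),\qquad m_\sigma=e^{j\theta}(g_\sigma+jg_\sigma'),\qquad G_i=r_i\,g_{\sigma_i}(u_i).
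\]
Then $\|m_\sigma-1\|_{C^1}=O(\theta)$, so we may assume $\frac12\le\Re m_\sigma\le2$. On the arc, $m_\sigma=g_\sigma/\cos\theta$ is real. Let $\xi_i=\max\{0,\ \sigma_i\Re u_i-\frac12\}$. For an open edge,
\begin{equation}\label{xi}
|\Im m_{\sigma_i}(u_i)|\le C\theta\,\xi_i,\qquad c\,\xi_i\le\dist(w_i,D_{-\sigma_i}).
\end{equation}
The second inequality follows from Lemma \ref{geom}(a), since $\sigma_i\Re w_i\ge\xi_i$ when $\xi_i>0$.

On an open edge, $2\ip{u_i}{d_i}=|w_{i+1}-\sigma_ic|^2-1-|d_i|^2$. Hence (\ref{weight}) gives
\begin{equation}\label{basic}
\dot G_i\le-\tfrac14|d_i|^2+C\theta\,\xi_i|d_i|+C\dist(w_{i+1},D_{\sigma_i}).
\end{equation}
This holds trivially when the edge is closed.

\begin{lem}\label{noquiet}
In an eternal solution, none of the functions $\delta_i$ is negligible.
\end{lem}

\begin{proof}
We have $\delta_i\le\delta_{i+1}+|d_i|$, and $c\,\xi_i\le\delta_i$ on an open edge. For small $\kappa$, (\ref{basic}) therefore gives
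\[
\dot G_i\le-\tfrac18|d_i|^2+C\delta_{i+1}.
\]
So if $\delta_{i+1}$ is negligible, then $|d_i|$ and $\delta_i$ are negligible too. Going around the ring, all $|d_i|$ are negligible, contrary to Lemma \ref{closure}.
\end{proof}

\subsubsection{Mixed edges cannot sustain the motion}

The destabilizing part of $\dot F$ is $2\sin\theta$ times the signed area of the polygon $w_1,\dots,w_n$. Because the lens has corners, this term can be cancelled for polygons that follow $\partial K$.

\begin{lem}\label{lens}
Every eternal solution has a pure edge $i$ for which $|d_i|$ is not negligible.
\end{lem}

\begin{proof}
\emph{A vector field on the two circles.} Let $y_0=\sqrt{1-U_{\max}^2/4}$. Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ with $\chi(y)=1$ for $y\ge y_0/2$, and put $\gamma(e^{j\alpha})=\chi(\sin\alpha)\cos\alpha$. For $w=u+\sigma c\in\partial D_\sigma$ define
\[
Z(w)=(\gamma+j\gamma')(u)\,u .
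\]
On both circles, $Z=\pm1$ where $\pm\Im w\ge y_0/2$. In particular, $Z$ is well defined at the corners.

The field $Z$ is $C$-Lipschitz on $\partial D_{+1}\cup\partial D_{-1}$. On each circle this is clear. For $w,w'$ on different circles, $|Z(w)-Z(w')|\le C(|w-w'|+c)$, which suffices unless $|w-w'|/c$ is below a small constant. In that case Lemma \ref{geom}(a) puts both points within $y_0/2$ of the same corner, and $Z(w)=Z(w')$.

Orient $\partial K$ counterclockwise. Along each of its two arcs,
\[
\ip{e^{j\theta}Z}{dw}=(\gamma\sin\theta+\gamma'\cos\theta)\,d\alpha .
\]
On each arc $\gamma$ starts at $-c$, ends at $c$, and has integral zero by symmetry in the real axis. With $|K|$ the area of the lens, we obtain
\[
\oint_{\partial K}\ip{e^{j\theta}Z}{dw}=4c\cos\theta,\qquad
\oint_{\partial K}\ip{e^{j\theta}w}{dw}=2|K|\sin\theta .
\]
Put $a=|K|\tan\theta/(2c)$ and $Y(w)=e^{j\theta}(w-aZ(w))-w$. Then $Y$ has Lipschitz constant $O(\theta/c)$ on the union of the circles, and $\oint_{\partial K}\ip{Y}{dw}=0$.

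\emph{The Lyapunov function.} Let $V=F-a\sum_ir_i\gamma(u_i)$. For small $\kappa$ we have $V\ge(1-c-a)L\ge0$. Each $w_i$ lies on one of the two circles, because some edge is open and $d_i=0$ on closed edges. By (\ref{weight}),
\[
\dot V=\sum_i\ip{w_i+Y(w_i)}{d_i}=-\frac12\sum_i|d_i|^2+\sum_i\ip{Y(w_i)}{d_i}.
\]
Let $z_i$ be the point of $K$ nearest to $w_i$. Then $z_i\in\partial K$, $|w_i-z_i|=\delta_i$ and $|z_{i+1}-z_i|\le|d_i|$. Summation by parts gives
\begin{align*}
\sum_i\ip{Y(w_i)}{d_i}={}&\sum_i\ip{Y(w_i)-Y(z_i)}{d_i}\\
&+\sum_i\ip{Y(z_i)-Y(z_{i+1})}{w_{i+1}-z_{i+1}}\\
&+\sum_i\ip{Y(z_i)}{z_{i+1}-z_i}.
\end{align*}
The first two sums are at most $C(\theta/c)\sum|d_i|(|d_i|+\delta_i)$.

For the third sum, join $z_i$ to $z_{i+1}$ by a shortest arc of $\partial K$. Its length is at most $C|d_i|$, since $K$ is convex and lies between the discs of radii $1-U_{\max}/2$ and $1$ about $0$. The $i$-th term differs from the integral of $\ip{Y}{dw}$ over this arc by at most $C(\theta/c)|d_i|^2$. The arcs form a closed path in $\partial K$, so these integrals add up to zero.

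On a mixed edge $w_{i+1}\in D_{-\sigma_i}$, so $\delta_i\le C|d_i|$ by Lemma \ref{geom}(b). On a pure edge $\delta_i\le2$. For small $\kappa$ we conclude that
\[
\dot V\le-\frac14\sum_i|d_i|^2+C\sum_{i\ \mathrm{pure}}|d_i| .
\]
If the last sum were negligible, all $|d_i|$ would be negligible, contrary to Lemma \ref{closure}.
\end{proof}

\subsubsection{A short run forces a capture}

\begin{lem}\label{capture}
Assume $2c\le1+\theta$ and $\theta\le2\kappa c/k$, where $k\ge1$. Suppose that agents $0$, $1$ and $k+2$ have sign $\sigma$, and that agents $2,\dots,k+1$ have sign $-\sigma$. (Agent $k+2$ may coincide with agent $0$.) Then in every eternal solution edge $0$ is closed at some time.
\end{lem}

\begin{proof}
Suppose that edge $0$ is always open. Put $v_i=w_i-\sigma c$ and $S=\sum_{i=0}^{k+1}|d_i|$. Since $|v_0|=1$ and $|v_{k+2}|\le1$,
\begin{equation}\label{telescope}
\sum_{i=0}^{k+1}\ip{v_i}{d_i}=\frac12\Big(|v_{k+2}|^2-|v_0|^2-\sum_{i=0}^{k+1}|d_i|^2\Big)\le-\frac{S^2}{2(k+2)} .
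\end{equation}
We construct a nonnegative function whose derivative is close to a positive multiple of this sum.

\emph{A weight for the run.} Parametrize $\partial D_{-\sigma}$ by $w=u-\sigma c$ with $u=e^{j\alpha}$, and write $v=w-\sigma c$ and $x=\Re w$. The weight
\[
g_*=1-2\sigma c\cos\alpha=1-2c^2-2\sigma cx
\]
satisfies $(g_*+jg_*')u=v$. At the corners $|v|=1$, so $m_\sigma(v)$ is defined there. Choose a smooth $\tilde g$ with $\|\tilde g-g_*\|_{C^2}=O(\theta)$ such that
\begin{equation}\label{match}
\tilde P:=e^{j\theta}(\tilde g+j\tilde g')u\quad\text{equals}\quad m_\sigma(v)\,v\quad\text{at both corners.}
\end{equation}
This is possible because (\ref{match}) only prescribes values of size $O(\theta)$ for $\tilde g-g_*$ and its derivative, at two points whose distance is bounded below.

We may also arrange that $\tilde g\ge0$. Indeed, $g_*\ge-\theta$ everywhere. For small $\kappa$ we have $c\le0.55$, and then $g_*\ge1/10$ where $|x|\le1/4$. So it suffices to add $C\theta x^2$ to $\tilde g$, which preserves (\ref{match}). The difference $\tilde P-v$ is $O(\theta)$-Lipschitz on the circle.

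\emph{The local Lyapunov function.} Let
\[
W=G_0+G_1+\sum_{i=2}^{k+1}r_i\,\tilde g(u_i)\ \ge0 .
\]
Then $\dot W=\sum\ip{P_i}{d_i}$, summed over the open edges among $0,\dots,k+1$. Here $P_i=m_\sigma(v_i)v_i$ for $i=0,1$, and $P_i$ is the value of $\tilde P$ at $w_i$ for $i\ge2$. Put $m=m_\sigma(v_0)$. We claim that on each of these open edges
\begin{equation}\label{common}
P_i=m\,v_i+O(\theta S/c).
\end{equation}
For $i=0,1$ this holds because $m_\sigma$ is $O(\theta)$-Lipschitz. For $i\ge2$, the points $w_0\in\partial D_\sigma$ and $w_i\in\partial D_{-\sigma}$ are at distance at most $S$. By Lemma \ref{geom}(a), both are within $O(S/c)$ of one corner $q$. Writing $v_q=q-\sigma c$ and using (\ref{match}),
\[
P_i-v_i=(m_\sigma(v_q)-1)v_q+O(\theta S/c)=(m-1)v_i+O(\theta S/c),
\]
which proves (\ref{common}).

Since $w_2\in D_{-\sigma}$, we have $\dist(w_0,D_{-\sigma})\le S$, and (\ref{xi}) gives $\Im m=O(\theta S/c)$. Closed edges contribute nothing to the sum in (\ref{telescope}). Therefore
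\[
\dot W\le(\Re m)\sum_{i=0}^{k+1}\ip{v_i}{d_i}+C\frac{\theta}{c}S^2
\le-\frac{S^2}{4(k+2)}+\frac{2C\kappa}{k}S^2\le-\frac{S^2}{8(k+2)}
\]
for $\kappa$ small, independently of $k$. Hence $\int_0^\infty S^2\,dt<\infty$. By Lemma \ref{geom}(b), $\delta_0\le CS$, so $\delta_0$ is negligible. This contradicts Lemma \ref{noquiet}.
\end{proof}

With deviation, an edge might conceivably reopen from length zero along a spiral. For pure edges this is excluded by the next lemma, proved in Appendix \ref{appA}.

\begin{lem}\label{permanent}
In an eternal solution, a pure edge that is closed at some time stays closed.
\end{lem}

\subsubsection{Proof of Theorem \ref{main}}

By Lemma \ref{compact} it is enough to exclude eternal solutions.

\medskip\noindent\underline{Case 1: $2c\le1+\theta$.} Fix $\ell\ge1$ with $\theta\le2\kappa c/\ell$. Suppose that some non-constant $B$ with $\ell(B)\le\ell$ admits an eternal solution, and take such a $B$ with $n$ minimal. By Lemma \ref{lens} there is a pure edge, so some run has length at least $2$.

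Start from a shortest run and pass from run to run in the direction of decreasing indices. Stop on first entering a run of length at least $2$, which may be the starting run. The run just left is either the starting run or has length $1$, so its length $k$ is at most $\ell$. After relabeling, we have the configuration of Lemma \ref{capture}.

The pure edge $0$ therefore closes, and by Lemma \ref{permanent} we have $p_0=p_1$ from then on. Deleting agent $0$ and shifting time gives an eternal solution for $n-1$ agents. Their leader vector is still non-constant and still has a run of length at most $\ell$. This contradicts the minimality of $n$.

\medskip\noindent\underline{Case 2: $2c>1+\theta$.} Here we use only $\theta\le2\kappa c$. For a mixed edge $i$, let $E=\sigma_i\Re(e^{j\theta}e_i)$. Then
\[
\dot E=\sigma_i\Re d_i=\sigma_i\Re(u_{i+1}-u_i)-2c .
\]
When $E>0$ we have $\sigma_i\Re u_i\ge-\theta$, so $\dot E\le1+\theta-2c<0$. Thus $E\le0$ after a finite time. From then on $\sigma_i\Re u_i\le\theta$ when the edge is open. When it is closed, $d_i=0$ gives $\sigma_i\Re u_i\le1-2c<0$. In both cases $\xi_i=0$, so $\xi_i$ is negligible for every mixed edge.

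For a pure edge, $\xi_i\le\xi_{i+1}+|d_i|$ and $w_{i+1}\in D_{\sigma_i}$. So (\ref{basic}) gives $\dot G_i\le-\frac18|d_i|^2+C\xi_{i+1}$. If $\xi_{i+1}$ is negligible, then $|d_i|$ and $\xi_i$ are negligible too. By induction along each run, $|d_i|$ is negligible on every pure edge. By Lemma \ref{lens}, the solution is not eternal.\qed

\subsection{Escape under a weak input}\label{escapesec}

We now prove Theorem \ref{escape}. Without the broadcast, an expanding regular star polygon is a solution. We continue it in the parameter $|U_c|$, with estimates that are uniform in $n$ and $B$.

In this subsection and in Appendix \ref{appB}, the axes are chosen so that $U_c=\varepsilon\ge0$. The constants in $C$, $O(\cdot)$ and $\asymp$ are absolute. We fix a sufficiently small absolute constant $\eta>0$, on which they do not depend, and set $C_0=4\pi/\eta^3$. The hypothesis of the theorem provides an integer multiple $\tau$ of $2\pi/n$ with
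\[
\eta\theta/2\le\tau\le\eta\theta,\qquad \nu:=\varepsilon/\tau\le\eta^2 .
\]

\subsubsection{Reduction to a periodic problem}

We look for a solution of the form
\[
e_i(t)=\mu t\,\rho_i(s)\,e^{j\alpha_i(s)},\qquad s=\mu^{-1}\log t,\qquad \alpha_i(s)=s+i\tau+a_i(s),
\]
for $t\ge1$. Here $\mu>0$ is a number, the real functions $\rho_i>0$ and $a_i$ are $2\pi$-periodic, and $\avg a_1=0$, where $\avg$ denotes the mean over a period. Since $n\tau\in2\pi\mathbb Z$, the form is consistent with indices modulo $n$. With $\beta_i=\varepsilon(b_{i+1}-b_i)$ and primes denoting $d/ds$, the edge equations become
\begin{equation}\label{complex}
(\rho_ie^{j\alpha_i})'+\mu\rho_ie^{j\alpha_i}=e^{-j\theta}(e^{j\alpha_{i+1}}-e^{j\alpha_i})+\beta_i .
\end{equation}
The sum $\Sigma=\sum_i\rho_ie^{j\alpha_i}$ is then periodic and satisfies $\Sigma'+\mu\Sigma=0$, so it vanishes. Thus the edges close up, and integrating the equation for $p_1$ gives a solution of (\ref{model}).

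Put $\phi_i=\tau+a_{i+1}-a_i$, and
\[
f(\phi)=\cos(\phi-\theta)-\cos\theta,\qquad h(\phi)=\sin(\phi-\theta)+\sin\theta .
\]
Then $f=hQ$ with $Q(\phi)=\tan(\theta-\phi/2)$, and (\ref{complex}) reads
\begin{equation}\label{polar}
\rho_i'+\mu\rho_i=f(\phi_i)+\beta_i\cos\alpha_i,\qquad
\rho_i\alpha_i'=h(\phi_i)-\beta_i\sin\alpha_i .
\end{equation}
For $\varepsilon=0$ there is the star polygon solution
\[
a_i=0,\qquad \rho_i=\rho_*:=h(\tau),\qquad \mu=\mu_*:=Q(\tau).
\]
On the Banach space of continuous periodic $y=(a_i,\rho_i)_{i=1}^n$ and real $\mu$, define
\[
N(y,\mu)=\max_{i,s}\Big\{|a_1|,\ \Big|\frac{\phi_i}{\tau}-1\Big|,\ \Big|\frac{\rho_i}{\rho_*}-1\Big|,\ \Big|\frac{\mu}{\mu_*}-1\Big|\Big\}.
\]
The set $\Omega=\{N<1/2\}$ is open and bounded. The following estimate is proved in Appendix \ref{appB}.

\begin{lem}\label{apriori}
If $\nu\le\eta^2$, every solution of (\ref{polar}) in $\overline\Omega$ with $\avg a_1=0$ satisfies $N\le C\nu/\eta$.
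\end{lem}

\subsubsection{Proof of Theorem \ref{escape}}

Write (\ref{polar}) as $y'=\mathcal F_\varepsilon(s,y,\mu)$. Its periodic solutions with $\avg a_1=0$ are the fixed points of
\[
\Phi_\varepsilon(y,\mu)=\Big((1+\partial_s)^{-1}\big(y+\mathcal F_\varepsilon(\cdot,y,\mu)\big),\ \mu+\avg a_1\Big).
\]
For $0\le\varepsilon\le|U_c|$ this is a compact homotopy on $\overline\Omega$. We use the Leray--Schauder principle \cite[Chapter 2]{De} in the following form. Suppose that no $\Phi_\varepsilon$ has a fixed point on $\partial\Omega$. Suppose also that $\Phi_0$ has exactly one fixed point in $\Omega$, is differentiable there, and that $1$ is not an eigenvalue of its derivative. Then every $\Phi_\varepsilon$ has a fixed point in $\Omega$.

Lemma \ref{apriori} gives $N\le C\eta<1/2$, which excludes fixed points on $\partial\Omega$. With $\nu=0$ it shows that the star polygon is the only fixed point of $\Phi_0$. It remains to show that the linearized system
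\[
\tilde\rho_i'+\mu_*\tilde\rho_i+\rho_*\tilde\mu=f'(\tau)\tilde\phi_i,\qquad
\rho_*\tilde a_i'+\tilde\rho_i=h'(\tau)\tilde\phi_i,
\]
with $\tilde\phi_i=\tilde a_{i+1}-\tilde a_i$ and $\avg\tilde a_1=0$, has only the zero periodic solution. Put
\[
\mu_1=\mu_*-\frac{f'(\tau)}{h'(\tau)}=\tan(\theta-\tau/2)-\tan(\theta-\tau)\in(0,\mu_*).
\]
\begin{itemize}
\item For $m\ne0$, let $A_i$ be the coefficient of $e^{jms}$ in $\tilde a_i$. Eliminating $\tilde\rho_i$ gives
\[
A_{i+1}=\Big(1+\frac{\rho_*}{h'(\tau)}\cdot\frac{jm\,(jm+\mu_*)}{jm+\mu_1}\Big)A_i .
\]
The last fraction has real part $m^2(\mu_*-\mu_1)/(m^2+\mu_1^2)>0$, so the multiplier has modulus greater than $1$. On a ring this forces $A_i=0$, and the corresponding coefficients of $\tilde\rho_i$ vanish as well.
\item For $m=0$ we get $h'(\tau)\mu_1\avg\tilde\phi_i=-\rho_*\tilde\mu$ for every $i$. Since $\sum\tilde\phi_i=0$, both sides vanish. Hence $\avg\tilde\rho_i=0$ and $\avg\tilde a_i=\avg\tilde a_1=0$.
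\end{itemize}
So (\ref{polar}) has a solution in $\Omega$ for $\varepsilon=|U_c|$. For it, $r_i(t)\ge\mu_*\rho_*t/4\ge\eta\theta^2t/C\ge\theta^2t/C_0$. Shifting time by $1$ completes the proof.\qed

\section{Consequences for two related models}\label{related}

\subsection{Linear pursuit with a speed limit}

Consider the linear law (\ref{linear}) with its pursuit term limited to unit speed:
\begin{equation}\label{sat}
\dot p_i=R(\theta)\frac{e_i}{\max\{1,r_i\}}+b_iU_c .
\end{equation}
This is an ordinary differential equation with unique solutions. For $\pi/n<|\theta|\le\pi/2$, the speed limit alone does not keep the group together, since with $U_c=0$ a large regular polygon expands forever. Neither does the broadcast alone, since (\ref{linear}) is unstable. Together they do, in the range of Theorem \ref{main}.

\begin{corollary}
Under the hypotheses of Theorem \ref{main} there is $L_*<\infty$, depending on $n,B,U_c,\theta$ but not on the initial positions, such that every solution of (\ref{sat}) satisfies $L(t)\le L_*$ for all large $t$.
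\end{corollary}

\begin{proof}
Let $T$ be the gathering constant of (\ref{model}). We claim that there is $L_0$ such that $L(0)\ge L_0$ implies $L(TL(0))\le L(0)/2$. Otherwise take counterexamples with $p_1(0)=0$ and $L(0)=\lambda\to\infty$, and rescale them to $p(\lambda t)/\lambda$. By the compactness argument of section \ref{prelim}, a subsequence converges to a solution of (\ref{model}) with $L(0)=1$ and $L(T)\ge1/2$, which is impossible.

The perimeter therefore falls to $L_0$ or below in finite time, and each later excursion above $L_0$ lasts at most $TL_0$. As $|\dot L|\le4n$, we may take $L_*=(1+4nT)L_0$.
\end{proof}

\subsection{Bugs that merge on contact}

In \cite{SB1}, an agent that reaches its target merges with it permanently, and the merged agent is a leader if either of the two was. Theorem \ref{escape} holds unchanged for this convention, because its solution has no collisions. Theorem \ref{main} takes the following form.

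\begin{corollary}
Let $0<|U_c|\le U_{\max}<2$ and let there be $n_l\ge1$ leaders. If $|\theta|\le\kappa|U_c|/n_l$, then for every $n$ and all initial positions the merging bugs become a single agent in finite time.
\end{corollary}

\begin{proof}
Between mergers, the remaining agents obey (\ref{model}) on a ring with at least one and at most $n_l$ leaders. If this ring has a follower, its shortest run has length at most $n_l$ and Theorem \ref{main} applies. Otherwise it has at most $n_l$ agents and $|\theta|<\pi/n_l$, so Proposition \ref{base} applies. In either case the motion cannot stay free of collisions forever while two or more agents remain.
\end{proof}

\section{Summary and discussion}

For bearing-only agents in deviated cyclic pursuit, a constant broadcast with $0<|U_c|\le U_{\max}<2$ has the following effect on the critical angle.
\begin{itemize}
\item If all agents detect it, or none does, then $\theta_c=\pi/n$, as in the linear model.
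\item If one agent detects it, then $\theta_c$ is of order $|U_c|+1/n$. The same holds with high probability for independent random leaders of fixed density $\lambda\in(0,1)$.
\item For a general non-constant $B$, the critical angle lies between constant multiples of $|U_c|/\ell(B)+1/n$ and $|U_c|+1/n$.
\end{itemize}
On a large ring, a broadcast that reaches a random part of the group thus tolerates a far larger deviation than one that reaches everybody.

Several questions remain open. We do not know whether the factor $\ell(B)$ is needed for weak signals when all runs are long. The constants $\kappa$ and $C_0$ were not optimized, and the proof gives no explicit bound on the gathering time. Theorem \ref{escape} produces one expanding solution and does not describe typical ones. Finally, (\ref{model}) allows a gathered group of leaders and followers to move with any common velocity $w\in K$, so the steering of the gathered group depends on how the agents behave at very short range.

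\appendix

\section{Proof of Lemma \ref{permanent}}\label{appA}

Fix $t_0\ge0$. We first show that each $u_i$ has a limit as $t\downarrow t_0$, a null set of times being ignored. This is clear for the edges that are open at $t_0$, and there is at least one such edge. Proceeding backwards around the ring, it suffices to treat an edge $i$ that is closed at $t_0$ and for which $v=w_{i+1}-\sigma_ic$ has a limit $v_*$. Dropping the index $i$, we have $\dot e=e^{-j\theta}(v-u)$.

Choose $u_*$ and $\lambda\ge0$ with $e^{-j\theta}(v_*-u_*)=\lambda u_*$, as follows. If $|v_*|\le1$, take $u_*=v_*$ and $\lambda=0$. Otherwise take $\lambda>0$ with $|1+\lambda e^{j\theta}|=|v_*|$, and the unit vector $u_*=v_*/(1+\lambda e^{j\theta})$.

For small $\zeta>0$ let $\Psi=(1-\zeta)r-\ip{u_*}{e}$. Where $\Psi>0$, the edge is open and $|u-u_*|\ge\sqrt{2\zeta}$. For $|u_*|=1$ this follows from $\ip{u_*}{u}<1-\zeta$, and for $|u_*|<1$ it follows from the smallness of $\zeta$. At such times, as $t\downarrow t_0$,
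\begin{align*}
\dot\Psi&=\ip{(1-\zeta)u-u_*}{e^{-j\theta}(u_*-u)+\lambda u_*}+o(1)\\
&\le-\cos\theta\,|u-u_*|^2+\zeta|u-u_*|+o(1)<0 .
\end{align*}
Since $\Psi(t_0)=0$, we get $\Psi\le0$ on some interval $[t_0,t_1]$. On this interval, $\ip{u_*}{u}\ge1-\zeta$ whenever the edge is open, and so $|u-u_*|^2\le2\zeta$. When the edge is closed, $u=v$. This tends to $u_*$ if $|v_*|\le1$, and is impossible near $t_0$ if $|v_*|>1$. As $\zeta$ is arbitrary, $u\to u_*$, and the induction is complete.

Now let $i$ be a pure edge that is closed at $t_0$. By the above, on some interval $[t_0,t_1]$ its direction $u_i$ stays in a fixed half circle whenever it is open. Take a smooth weight $g$ equal to $e^{-\alpha\tan\theta}$ on this half circle. By (\ref{weight}), when the edge is open,
\[
\frac{d}{dt}\,r_ig(u_i)=\frac{g(u_i)}{\cos\theta}\,\ip{u_i}{u_{i+1}-u_i}\le0 .
\]
Hence $r_i=0$ on $[t_0,t_1]$. The zero set of $r_i$ is closed and contains a right neighborhood of each of its points. It therefore contains $[t_0,\infty)$.\qed

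\section{Proof of Lemma \ref{apriori}}\label{appB}

A solution in $\overline\Omega$ is smooth. Put $k_i=\alpha_i'$ and $\Gamma_i=f(\phi_i)-\mu\rho_i$, so that
\begin{equation}\label{rho}
\rho_i'=\Gamma_i+\beta_i\cos\alpha_i .
\end{equation}
The definition of $\Omega$, the bound $\theta\le\pi/3$ and (\ref{polar}) give
\[
\rho_i\asymp h(\phi_i)\asymp\tau,\qquad \mu\asymp Q(\phi_i)\asymp\theta,\qquad k_i\asymp1,\qquad \Gamma_i=O(\theta\tau).
\]
On $[\tau/2,3\tau/2]$ we also have $\frac12\le h'\le1$, $h'=1+O(\theta^2)$ and $-Q'\asymp1$.

\subsection{The mean of $\Gamma_i$}

Let $x_i=\avg\cos\alpha_i$, and let $X_i$ be the periodic primitive of $\cos\alpha_i-x_i$ with mean zero. Then $X_i=O(1)$ and $\avg(X_i\cos\alpha_i)=0$. Integrating by parts and using (\ref{rho}),
\[
\avg(\rho_i\cos\alpha_i)=x_i\avg\rho_i-\avg(\Gamma_iX_i)=x_i\avg\rho_i+O(\theta\tau).
\]
Multiply (\ref{complex}) by $e^{j\theta}$, average, and take real parts. This gives
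\[
x_{i+1}-x_i+\beta_i\cos\theta=\lambda_ix_i+O(\theta^2\tau),\qquad \lambda_i=\mu\cos\theta\,\avg\rho_i\asymp\theta\tau .
\]
So the numbers $M_i=x_i+\varepsilon b_i\cos\theta$ satisfy $M_{i+1}=(1+\lambda_i)M_i+O(\theta^2\tau)$. At an index maximizing $|M_i|$ this forces $M_i=O(\theta)$. Hence all $x_i=O(\theta)$, and averaging (\ref{rho}) gives
\begin{equation}\label{mean}
\avg\Gamma_i=-\beta_ix_i=O(\varepsilon\theta).
\end{equation}

\subsection{A maximum principle for the turning rates}

Differentiating the second equation in (\ref{polar}) and using (\ref{rho}), we get
\begin{equation}\label{curv}
\Gamma_i=h'(\phi_i)\Big(\frac{k_{i+1}}{k_i}-1\Big)-2\beta_i\cos\alpha_i-\rho_i\frac{k_i'}{k_i}.
\end{equation}
The term $2\beta_i\cos\alpha_i$ is too large to be treated as an error. We remove it by passing to $q_i=k_i\exp(-2\varepsilon b_i\cos\alpha_i)$, for which
\[
\frac{k_{i+1}}{k_i}=\frac{q_{i+1}}{q_i}\big(1+2\beta_i\cos\alpha_i+O(\varepsilon\tau)\big).
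\]
At a point where $q_i(s)$ is maximal over all $i$ and $s$, we have $q_{i+1}/q_i\le1$ and $k_i'/k_i=O(\varepsilon)$. Substituting in (\ref{curv}), and arguing in the same way at a minimum, we obtain
\begin{equation}\label{extreme}
\Gamma_i(s)\le C\varepsilon\theta\ \text{ at a maximum of } q,\qquad
\Gamma_i(s)\ge-C\varepsilon\theta\ \text{ at a minimum of } q .
\end{equation}

\subsection{Completion of the estimate}

Let $\omega=\max_{i,s}|q_i(s)-1|$, and let $\osc$ denote oscillation in $s$. By (\ref{polar}),
\begin{equation}\label{ratio}
h(\phi_i)=\rho_iq_i+O(\varepsilon),\qquad
\Gamma_i/\rho_i=q_iQ(\phi_i)-\mu+O(\theta\nu).
\end{equation}
The first relation gives $\osc\phi_i\le C\tau(\omega+\nu+\osc\log\rho_i)$. The function $(\log\rho_i)'=\Gamma_i/\rho_i+O(\nu)$ has mean zero, so it is bounded by its oscillation. The second relation then gives $\osc\log\rho_i\le C(\omega+\nu+\osc\phi_i)$. Since $\tau$ is small, it follows that
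\begin{equation}\label{oscphi}
\osc\phi_i\le C\tau(\omega+\nu).
\end{equation}
With the constants $Q_i=Q(\phi_i(0))\asymp\theta$ and $\Delta=\tau\omega+\theta\nu$, we therefore have
\begin{equation}\label{frozen}
\Gamma_i/\rho_i=q_iQ_i-\mu+O(\Delta).
\end{equation}

Let agent $i$ attain the overall maximum $q_{\max}$. By (\ref{extreme}) and (\ref{frozen}), $q_{\max}Q_i-\mu\le C\Delta$. Using (\ref{frozen}) again, for all $s$,
\[
\Gamma_i\le-\rho_iQ_i\,(q_{\max}-q_i)+C\tau\Delta .
\]
Average this inequality. Since $\avg k_i=1$, we have $\avg q_i=1+O(\varepsilon)$, and with (\ref{mean}) we get $\theta(q_{\max}-1)\le C\Delta$. In the same way $\theta(1-q_{\min})\le C\Delta$. Thus $\omega\le C(\eta\omega+\nu)$, and $\omega=O(\nu)$ because $\eta$ is small.

Now (\ref{frozen}) and (\ref{mean}) give $Q_i=\mu+O(\theta\nu)$ for every $i$. Together with $-Q'\asymp1$ and (\ref{oscphi}), this shows that all the values $\phi_i(s)$ are within $O(\theta\nu)$ of one another. Their mean over $i$ is $\tau$, so
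\[
\phi_i=\tau+O(\theta\nu)=\tau\big(1+O(\nu/\eta)\big).
\]
It follows that $\mu=\mu_*(1+O(\nu))$ and, by (\ref{ratio}), that $\rho_i=\rho_*(1+O(\nu/\eta))$. Finally, $a_1'=k_1-1=O(\nu)$ and $\avg a_1=0$ give $a_1=O(\nu)$. Hence $N\le C\nu/\eta$.\qed

\end{document}
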